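# Limits of Open-Loop Traffic Splitting for Greedy Link Scheduling in Wireless Networks with Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the greedy scheduler GFS of Sridharan and Koksal, which splits each link's traffic among virtual queues, one per fading state. We ask how much of the network stability region a better split can guarantee when all virtual queues must be stable. Fading is i.i.d. over time and may be correlated across links. For any interference graph, we express the best guarantee of a fixed split by a variational formula, exact up to the Local Pooling Factor (LPF). Under node-exclusive interference this guarantee is $\Theta(1/\rho)$, where $\rho$ is the spectral radius of the network graph. GFS guarantees $\Theta(1/\Delta)$, where $\Delta$ is the maximum degree. If each link may also use its own arrival rate, but no queue feedback, the optimum becomes $\Theta(1/(d+\sqrt\Delta))$, where $d$ is the maximum average degree. For two and three mutually interfering links, the best fixed splits guarantee exactly $3/4$ and $(\sqrt5-1)/2$.

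## I. Introduction

Interfering wireless links cannot transmit together, so a scheduler must decide in each slot which links to serve. Its quality is commonly measured by its efficiency, the fraction of the stability region on which it keeps the queues stable. The Maxweight policy has efficiency one [2], but solves a hard combinatorial problem in every slot. Greedy Maximal Scheduling (GMS) is much cheaper, and for static channels its efficiency is at least the LPF $\sigma^*$ [3], [4].

This guarantee can fail under fading [6]. Sridharan and Koksal [1] recovered a form of it by running a separate greedy scheduler for each fading state. Their policy, GFS, divides a link's packets among the states in proportion to each state's contribution to the link's mean rate. It stabilizes the interior of $\sigma^*\hat\Lambda$, where $\hat\Lambda$ is the stability region with all rates frozen at their means. The true stability region $\Lambda$ can be far larger than $\hat\Lambda$. Since the proportional split is only one choice, it is natural to ask how much of the gap another split can close.

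In this paper, we answer this question for splits that use no queue feedback. Theorem 1 gives a formula for fixed splits under any symmetric binary interference model. Under node-exclusive interference we obtain the following worst-case efficiencies relative to $\Lambda$, with absolute constants in both directions. Stability here includes the virtual queues.

| Split | Fading across links | Efficiency | Proved in |
|---|---|---|---|
| Proportional (GFS) | arbitrary | $\Theta(1/\Delta)$ | Section II-A |
| Best fixed split | arbitrary | $\Theta(1/\rho)$ | Theorem 2 |
| Best split using the link's own arrivals | arbitrary | $\Theta(1/(d+\sqrt\Delta))$ | Theorem 4 |
| Best fixed split | independent | $\Theta(1/\sqrt\Delta)$ | Theorem 5 |

On trees, a better fixed split therefore raises the guarantee from order $1/\Delta$ to order $1/\sqrt\Delta$. On regular graphs with correlated fading, no split without feedback improves the order of the GFS guarantee. The latter holds even if only the real queues must be stable.

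## II. System Model

The network is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ links, single-hop traffic and a symmetric interference relation. A *schedule* is a set of pairwise non-interfering links. Under node-exclusive interference, $\mathcal G$ is taken to be simple and connected, and the schedules are its matchings. Let $P$ be the convex hull of the indicator vectors of schedules. For nonnegative vectors, put

$$\alpha(w)=\max_{y\in P}w\cdot y,\qquad W=\{w\ge0:\alpha(w)\le1\},$$

$$\|x\|=\min\{s\ge0:x\in sP\}=\max_{w\in W}w\cdot x .$$

The last equality is linear programming duality. The number $\chi=\|\mathbf 1\|$ is the fractional chromatic number of the interference graph. We write $\circ$ for the componentwise product.

A *fading law* consists of finitely many states $j$, with probabilities $\pi^j>0$ and link rates $c_l^j\ge0$, not all zero. States are i.i.d. over slots. Put $a_l^j=\pi^jc_l^j$ and $\bar c_l=\sum_ja_l^j$. Links with $\bar c_l=0$ carry no traffic and are ignored. The closed stability region is

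$$\Lambda=\Big\{\sum_j a^j\circ y^j:\ y^j\in P\text{ for all }j\Big\}.$$

Arrivals are bounded, i.i.d. over slots and independent of the channels, with mean vector $\lambda$. Queues start empty, and a queue is *stable* if $q(t)/t\to0$ almost surely. The *efficiency* of a policy is the supremum of those $\gamma$ for which all queues, real and virtual, are stable under every such arrival process with $\lambda\in\gamma\Lambda$. The analysis in [1] also keeps the virtual queues stable. Theorem 4(b) drops this requirement.

In related work, Reddy, Sanghavi and Shakkottai [6] analyzed GMS through a fading version of the LPF. Hou and Kumar [7] discussed dividing known throughput requirements among channel states. Choosing a split before the load is known is a form of oblivious routing. When all links interfere, a loss of order $\sqrt n$ is to be expected from the lower bound of Azar et al. [8], the single-sink upper bound of Hajiaghayi et al. [9], and the affine policies of Bertsimas and Goyal [10]. We do not claim that order as new. Those bounds depend on the size of the instance, whereas we determine the loss of each interference topology.

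We begin with the proportional split, to see what there is to gain.

### A. Performance of the Proportional Split

GFS sends a fraction $a_l^j/\bar c_l$ of link $l$'s traffic to state $j$. Link $l$ then needs a share $\lambda_l/\bar c_l$ of the slots of every state in which its rate is positive. Every $\lambda\in\Lambda$ has $\lambda_l\le\bar c_l$, so $\Lambda\subseteq\chi\hat\Lambda$. By [1], GFS has efficiency at least $\sigma^*/\chi$.

The factor $\chi$ is really lost. Take $n$ equally likely states, with link $l$ having rate $1$ in state $l$ and rate $\epsilon>0$ otherwise. Then $\mathbf 1/n\in\Lambda$. At load $\gamma\mathbf 1/n$, every link needs a share $\gamma/(1+(n-1)\epsilon)$ of every state. This is infeasible when $\gamma>(1+(n-1)\epsilon)/\chi$.

The worst-case efficiency of GFS thus lies between $\sigma^*/\chi$ and $1/\chi$. Under node-exclusive interference it is $\Theta(1/\Delta)$, since $\sigma^*\ge1/2$ [4] and $\Delta\le\chi\le\Delta+1$ by Vizing's theorem. Yet in this example, sending all of link $l$'s traffic to state $l$ has efficiency tending to one as $\epsilon\to0$.

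## III. Greedy Scheduling with a General Split

Each link $l$ keeps a real queue $q_l$ and a virtual queue $q_l^j$ for every state. A slot proceeds as follows.

1. The arrivals of link $l$ join $q_l$ and are also counted in one virtual queue, chosen by a *splitting rule*.
2. If the state is $j$, the links are scanned in decreasing order of $q_l^jc_l^j$. A link is activated unless it interferes with one already activated. An active link removes up to $c_l^j$ units from each of $q_l$ and $q_l^j$.

Ties are broken by an order drawn afresh in each slot, from a distribution that depends only on the state. This includes any fixed order.

A *fixed split* chooses $q_l^j$ with probability $p_l^j$. These probabilities may depend on the network and the whole fading law, but not on the arrivals. We require $p_l^j=0$ when $c_l^j=0$, since otherwise the efficiency is zero.

### A. Performance Analysis of Fixed Splits

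Two parameters of the interference graph govern the result.

**Definition 1** ([4]). For a nonempty link set $L$, let $\mathcal M_L$ be the convex hull of the schedules that are maximal within $L$. The LPF $\sigma^*$ is the supremum of those $\sigma$ such that, for all $L$ and all $\mu,\nu\in\mathcal M_L$, some $l\in L$ has $\sigma\mu_l\le\nu_l$.

**Definition 2.** A *test pair* is a finitely supported random element $(w,h)$ of $W\times\mathbb R_+^n$ such that $\mathbb E[w_lh_l^2]\le1$ for every $l$. With $(w',h')$ an independent copy, its *value* is

$$\mathbb E\,\alpha(w\circ h\circ w'\circ h').$$

The *splitting number* $\kappa$ is the supremum of the values of all test pairs.

Let $\gamma^*$ be the infimum, over fading laws, of the supremum of the efficiencies of fixed splits for that law.

**Theorem 1.** *Every network satisfies*

$$\frac{\sigma^*}{\kappa}\le\gamma^*\le\frac1\kappa .$$

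*The upper bound remains valid if step 2 chooses schedules by any other rule.*

Optimizing the split thus replaces $\chi$ by $\kappa$ in the bounds of Section II-A. When the LPF is one, $\gamma^*=1/\kappa$ exactly.

The proof first reduces stability to a congestion bound. Two further lemmas identify the worst-case congestion with $\kappa$.

*Proof.* Let $\beta_l^j=\lambda_lp_l^j/a_l^j$, with $0/0=0$. This is the share of state-$j$ slots that link $l$ needs.

**Lemma 1.** *If $\|\beta^j\|<\sigma^*$ for all $j$, every queue is stable. If $\|\beta^j\|>1$ for some $j$, a virtual queue is unstable however the schedules are chosen.*

*Proof.* The first part is the fluid argument of [1], [4]. Fix $j$, and choose $\epsilon>0$ with $\sigma=\|\beta^j+\epsilon\mathbf 1\|<\sigma^*$. Consider a fluid limit $\tilde q$ of the state-$j$ queues and put $V=\max_lc_l^j\tilde q_l$.

Take a time at which $V>0$ and all derivatives exist, and let $L$ be the set of maximizers. Near this time the links in $L$ are backlogged and are scanned first. Hence some $\nu\in\mathcal M_L$ satisfies

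$$\dot V=\pi^j(c_l^j)^2(\beta_l^j-\nu_l)\qquad\text{for all }l\in L.$$

On $L$ we have $\beta^j+\epsilon\mathbf 1\le\sigma\mu$ for some $\mu\in\mathcal M_L$. Definition 1 gives a link with $\beta_l^j+\epsilon\le\nu_l$, so $\dot V<0$. Every fluid limit therefore stays at zero, and the virtual queues are stable. Induction on time gives $q_l\le\sum_jq_l^j$ [1, Lemma 3], so the real queues are stable too.

For the second part, take $w\in W$ with $w\cdot\beta^j>1$. The workload $\sum_{l:c_l^j>0}w_lq_l^j/c_l^j$ receives input at rate $\pi^jw\cdot\beta^j$ and is drained at rate at most $\pi^j$. ∎

Write $x_l^j=p_l^j/a_l^j$. Fixed splits correspond to the polytope of nonnegative $x$ with $\sum_ja_l^jx_l^j=1$ and with $x_l^j=0$ whenever $a_l^j=0$. Define the *congestion*

$$C(x)=\max_j\ \max_{\lambda\in\Lambda}\|\lambda\circ x^j\|.$$

By Lemma 1, the efficiency of $x$ lies between $\sigma^*/C(x)$ and $1/C(x)$.

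**Lemma 2.** *Every fading law has a fixed split with $C(x)\le\kappa$.*

*Proof.* We start with a minimax step, as is usual in oblivious routing [17]. The congestion is the maximum of the linear functions $\sum_lw_l\lambda_lx_l^j$ over states $j$ and vertices $w$ of $W$ and $\lambda$ of $\Lambda$. So there is a finitely supported random triple $(j,w,\lambda)$ with

$$\min_xC(x)=\min_x\mathbb E\sum_lw_l\lambda_lx_l^j. \tag{1}$$

For each value of $\lambda$, choose $y^k\in P$ with $\lambda=\sum_ka^k\circ y^k$ and with $y_l^k=0$ whenever $a_l^k=0$. Let $M_l=\mathbb E[w_l\lambda_l^2]$. A link with $M_l=0$ contributes nothing to the right side of (1), and we give it any split and set $h_l=0$. For the other links, put

$$x_l^k=\frac{\mathbb E[w_l\lambda_ly_l^k]}{M_l},\qquad h_l=\frac{\lambda_l}{\sqrt{M_l}} .$$

Then $\sum_ka_l^kx_l^k=1$, and $(w,h)$ is a test pair. Substitute this split into (1), with primes denoting an independent copy. Since $(y')^j\in P$,

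$$\min_xC(x)\le\mathbb E\sum_lw_lh_lw_l'h_l'\,(y')_l^j\le\mathbb E\,\alpha(w\circ h\circ w'\circ h')\le\kappa .\qquad∎$$

**Lemma 3.** *For each test pair of positive value, there is a fading law under which every fixed split has congestion at least that value.*

*Proof.* Let the pair equal $(w^j,h^j)$ with probability $\pi^j$. These atoms will be the fading states. Choose $y^{jk}=y^{kj}\in P$ attaining $\alpha(w^j\circ h^j\circ w^k\circ h^k)$. For each link, define a symmetric nonnegative matrix and a vector by

$$B_l(j,k)=\sqrt{\pi^jw_l^j}\;y_l^{jk}\sqrt{\pi^kw_l^k},\qquad f_l(j)=\sqrt{\pi^jw_l^j}\;h_l^j .$$

The value is $\sum_lf_l^{\mathsf T}B_lf_l$, and each $f_l$ has Euclidean norm at most one. So the value is at most $\sum_lr_l$, where $r_l$ is the largest eigenvalue of $B_l$.

If $r_l=0$, give link $l$ rate zero. Otherwise take a nonnegative eigenvector $e_l$ for $r_l$, and choose the rates so that $a_l^j=\sqrt{\pi^jw_l^j}\,e_l(j)$. These are not all zero, because $B_le_l\ne0$.

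The loads $\lambda^j=\sum_ka^k\circ y^{jk}$ belong to $\Lambda$, and the eigenvalue equation gives $\pi^jw_l^j\lambda_l^j=r_la_l^j$. Hence every split satisfies

$$C(x)\ge\sum_j\pi^j\sum_lw_l^j\lambda_l^jx_l^j=\sum_lr_l\sum_ja_l^jx_l^j=\sum_lr_l .\qquad∎$$

Lemmas 2 and 3 show that $\kappa$ is the supremum of $\min_xC(x)$ over fading laws. With Lemma 1, this proves the theorem. ∎

### B. Performance under Node-Exclusive Interference

We now evaluate $\kappa$ to obtain our main result. Let $\rho$ be the largest eigenvalue of the adjacency matrix of $\mathcal G$. This is the graph of nodes and links, not the interference graph.

**Theorem 2.** *Under node-exclusive interference,*

$$\frac{\rho+1}{2}\le\kappa\le\min\Big\{\frac{3\rho}{2},\ \frac\rho2+2\sqrt\Delta+1\Big\}.$$

*If $\mathcal G$ is bipartite, then also $\kappa\le\rho$.*

Since $\sigma^*\ge1/2$, every such network has $1/(3\rho)\le\gamma^*\le2/(\rho+1)$. Trees have $\sigma^*=1$ (see [1]) and $\rho\le2\sqrt\Delta$, so they admit fixed splits of efficiency at least $1/(2\sqrt\Delta)$.

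On $\Delta$-regular graphs, $\kappa=(1/2+o(1))\Delta$ as $\Delta\to\infty$. There the best split asymptotically halves the worst-case congestion of GFS, and no split does better. On stars, $\kappa=(1-o(1))\rho$ by Theorem 3(c) below. Both constants in the bipartite bounds are therefore sharp.

*Proof.* Let $\psi>0$ be the unit Perron eigenvector of $\mathcal G$, and let $\delta(v)$ be the set of links at node $v$.

*Lower bound.* Pick a node $v$ with probability $\psi_v^2$, and put $w=\mathbf 1_{\delta(v)}$ and $h=w/(\sqrt2\,\psi_v)$. Each endpoint of $l$ contributes $1/2$ to $\mathbb E[w_lh_l^2]$, so this is a test pair. If two independently picked nodes $v,v'$ are equal or adjacent, then $\alpha(w\circ h\circ w'\circ h')=1/(2\psi_v\psi_{v'})$. Otherwise it is zero. The value is

$$\frac12\sum_v\psi_v^2+\sum_{uv\in\mathcal E}\psi_u\psi_v=\frac{1+\rho}2 .$$

*Upper bounds.* By Edmonds' theorem [16], $P$ consists of the nonnegative vectors with total at most $1$ on each $\delta(v)$, and total at most $k$ on the set $\mathcal E(S)$ of links inside each set $S$ of $2k+1\ge3$ nodes. For bipartite graphs the node constraints suffice. By duality, each $w\in W$ is dominated by a convex combination of the vectors $\mathbf 1_{\delta(v)}$ and $\mathbf 1_{\mathcal E(S)}/k$. We can therefore write

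$$w_l\le\tilde w_l:=\omega_u+\omega_v+\zeta_l\qquad(l=uv),$$

with $\omega,\zeta\ge0$, in any of three ways.

- **(i)** If $\mathcal G$ is bipartite, $\sum_v\omega_v\le1$ and $\zeta=0$.
- **(ii)** In general, $\sum_v\omega_v\le3/2$ and $\zeta=0$. For an odd set $S$, put $1/(2k)$ on each of its nodes.
- **(iii)** In general, $\sum_v\omega_v\le1$ and $\sum_l\zeta_l\le1$. For an odd set $S$, put $1/(2k+1)$ on each node and $1/(k(2k+1))$ on each of its at most $k(2k+1)$ links.

For later use, (ii) implies

$$\|x\|\le\frac32\max_v\sum_{l\in\delta(v)}x_l. \tag{2}$$

Given a test pair, replace $w_l$ by $\tilde w_l$ and $h_l$ by $w_lh_l/\tilde w_l$, with $0/0=0$. This preserves $w_lh_l$ and does not increase $w_lh_l^2$. For $l=uv$, define

$$\theta_v=\mathbb E\,\omega_v,\quad\theta_l=\mathbb E\,\zeta_l,\quad m_{vu}=\mathbb E[\omega_vh_l^2],\quad m_l=\mathbb E[\zeta_lh_l^2].$$

Then $m_{uv}+m_{vu}+m_l\le1$. If $y$ is the maximizing matching, the value equals

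$$\mathbb E\sum_{l=uv}y_lh_lh_l'(\omega_u+\omega_v+\zeta_l)(\omega_u'+\omega_v'+\zeta_l').$$

At most one link of $y$ meets $v$. By Cauchy–Schwarz, the terms containing $\omega_v\omega_v'$ contribute at most

$$\mathbb E\Big[\omega_v\omega_v'\Big(\sum_{l\in\delta(v)}h_l^2h_l'^2\Big)^{1/2}\Big]\le\theta_v\Big(\sum_{u\sim v}m_{vu}^2\Big)^{1/2}.$$

In the other terms, use $y_l\le1$, independence and Cauchy–Schwarz, for example $\mathbb E[\omega_vh_l]\le\sqrt{\theta_vm_{vu}}$. The value is then at most $F+Z$, where

$$F=\sum_v\theta_v\Big(\sum_{u\sim v}m_{vu}^2\Big)^{1/2}+2\sum_{uv\in\mathcal E}\sqrt{\theta_u\theta_vm_{uv}m_{vu}},$$

$$Z=\sum_{l=uv}\Big(2\sqrt{(\theta_u+\theta_v)(m_{uv}+m_{vu})\,\theta_lm_l}+\theta_lm_l\Big).$$

With representation (iii), the inequality $2\sqrt{ab}\le a+b$ gives

$$F\le\sqrt\Delta+\sum_{uv\in\mathcal E}\sqrt{\theta_u\theta_v}\le\sqrt\Delta+\frac\rho2,$$

$$Z\le\sum_{l=uv}\sqrt{(\theta_u+\theta_v)\theta_l}+1\le\sqrt\Delta+1.$$

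This proves the additive bound. With (i) or (ii) we have $Z=0$, and the remaining bounds follow from the next lemma.

**Lemma 4.** *If $\theta,m\ge0$ and $m_{uv}+m_{vu}\le1$ on every link, then $F\le\rho\sum_v\theta_v$.*

*Proof.* For adjacent $u,v$, put $s_{vu}=\rho\psi_u/\psi_v-m_{vu}^2$. The eigenvalue equation gives $\rho\psi_u\ge\psi_v$, so $s_{vu}\ge0$. It also gives

$$\sum_{u\sim v}s_{vu}=\rho^2-\sum_{u\sim v}m_{vu}^2 .$$

The function $g(s)=\rho-\sqrt{\rho^2-s}$ is convex on $[0,\rho^2]$ and vanishes at zero, so it is superadditive. The numbers $z_{vu}=g(s_{vu})\in[0,\rho]$ therefore satisfy

$$\sum_{u\sim v}z_{vu}\le\rho-\Big(\sum_{u\sim v}m_{vu}^2\Big)^{1/2}. \tag{3}$$

We claim that $z_{vu}z_{uv}\ge m_{vu}m_{uv}$. Abbreviate these four numbers as $z,z',m,m'$. Since $2\rho z-z^2=s_{vu}$, and likewise for $z'$,

$$(2\rho z-z^2+m^2)(2\rho z'-z'^2+m'^2)=\rho^2. \tag{4}$$

Suppose $zz'<mm'$. As $\rho\ge1$, we may increase $z$ and $z'$ within $[0,\rho]$ until $zz'=mm'$. This makes the left side of (4) strictly larger than $\rho^2$.

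Now write $z=m\xi$, $z'=m'/\xi$ and $b=1/\xi-\xi$. The left side of (4) becomes

$$\big[m'(2\rho+mb)\big]\,\big[m(2\rho-m'b)\big].$$

The two brackets sum to $2\rho(m+m')$, so their product is at most $\rho^2(m+m')^2\le\rho^2$. This contradiction proves the claim.

It follows that $2\sqrt{\theta_u\theta_vm_{uv}m_{vu}}\le\theta_vz_{vu}+\theta_uz_{uv}$. Summing over links and applying (3) proves the lemma. ∎

This completes the proof of Theorem 2. ∎

### C. Performance under Other Interference Models

The formula also limits the possible improvement on every network, and it yields exact constants in small cases.

**Theorem 3.**

*(a) Every network satisfies $(1+\sqrt\chi)/2\le\kappa\le\chi$.*

*(b) For all integers $k,b\ge2$, some interference graph has $\sigma^*=1$, $\chi=k$ and $\kappa\ge k-(k-1)/b$.*

*(c) Suppose all $n$ links interfere with one another. Then $\gamma^*=3/4$ for $n=2$ and $\gamma^*=(\sqrt5-1)/2$ for $n=3$. As $n\to\infty$, $\kappa=(1-o(1))\sqrt n$.*

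By (a), a fixed split can at best reduce the worst-case congestion $\chi$ of GFS to the order of its square root. By (b), even among networks with LPF one, no guarantee in terms of an integer $\chi$ alone can exceed $1/\chi$. The values in (c) compare with $1/2$ and $1/3$ for GFS.

*Proof.* (a) The proportional split gives $\kappa\le\chi$. For the lower bound, fix $w\in W$ with $\sum_lw_l=\chi$. Since $\mathbf 1/\chi\in P$, there is a random schedule $I$ containing each link with probability $1/\chi$.

Toss a fair coin. On heads, put $h_l=w_l^{-1/2}$ for all $l$. On tails, put $h_l=(\chi/w_l)^{1/2}\mathbf 1_{\{l\in I\}}$. In both cases, set $h_l=0$ where $w_l=0$. This is a test pair.

Two heads give $\alpha(w)\ge\mathbb E\sum_{l\in I}w_l=1$. One head gives conditional value $\sqrt\chi$. Two tails give $\chi\,\mathbb E\sum_{l\in I\cap I'}w_l=1$. The average is $(1+\sqrt\chi)/2$.

(b) Identify the links with the vertices of a complete $b$-ary tree with levels $0,\dots,k-1$. Two links interfere when one is an ancestor of the other. Each level is a schedule and each root-to-leaf path is a clique, so $\chi=k$.

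In any set $L$, a deepest link and its ancestors in $L$ form a clique that meets every maximal schedule exactly once. All vectors in $\mathcal M_L$ have total one on this clique, so $\sigma^*=1$.

Let $w$ indicate a uniformly random root-to-leaf path, and let $h_l=b^{i/2}$ on level $i$. This is a test pair. If the last common link of two paths is on level $i$, then $\alpha=b^i$. This event has probability $b^{-i}(1-1/b)$ for $i<k-1$, and $b^{-(k-1)}$ for $i=k-1$. The value is $(k-1)(1-1/b)+1$.

(c) Here $\sigma^*=1$, $W=[0,1]^n$, and $\alpha$ is the largest coordinate. Putting $f=w\circ h$ gives

$$\kappa=\sup\big\{\mathbb E\max_lf_lf_l':\ f\ge0,\ \mathbb Ef_l^2\le1\text{ for all }l\big\}. \tag{5}$$

We use an inequality of Bukh and Cox [12], also given in [13, Theorems 1.1 and 2.3]. If $U,U'$ are i.i.d. finitely supported vectors in $\mathbb R^n$, with $n\ge2$ and $\mathbb E\,UU^{\mathsf T}$ the identity, then

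$$\mathbb E|U\cdot U'|\le\frac{2+(n-1)\sqrt{n+2}}{n+1}.$$

In (5) we may increase $f$ until every $\mathbb Ef_l^2=1$. Multiply its coordinates by independent random signs to obtain such a vector $U$. Jensen's inequality over the signs gives $\mathbb E\max_lf_lf_l'\le\mathbb E|U\cdot U'|$. Hence $\kappa\le4/3$ for $n=2$, and $\kappa\le\varphi=(1+\sqrt5)/2$ for $n=3$. The fading laws in Section IV attain both bounds.

For general $n$, we have $\mathbb E\max_lf_lf_l'\le(\sum_l\mathbb Ef_l^2f_l'^2)^{1/2}\le\sqrt n$. Conversely, take a projective plane of prime order $r$ with $N=r^2+r+1\le n$, and identify $N$ links with its lines. Pick a uniform point. Put $f_l=\sqrt{N/(r+1)}$ on the lines through it, and $f_l=0$ elsewhere. Any two points share a line, so the value is $N/(r+1)>r$. The prime number theorem allows $r=(1-o(1))\sqrt n$. ∎

For $n=2$, problem (5) is the limiting form of maximizing the sum of the spectral radii of a graph and its complement. Terpai [14] proved the constant $4/3$ in that setting. The Bukh–Cox inequality is a bound on projection constants, and such bounds have been applied to graph eigenvalues in [15].

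### D. Performance of Open-Loop Splitting Rules

We next give the splitting rule more information. Call a rule *open-loop* if each link's decisions depend only on:

- the network and the fading law;
- the link's own arrival law and arrival history;
- the channel history;
- an independent random seed, which may be shared.

Queue lengths and past schedules may not be used. Let $d$ be the largest average degree of a subgraph of $\mathcal G$.

**Theorem 4.** *Assume node-exclusive interference.*

*(a) For every fading law, some open-loop rule has efficiency at least $1/(6(d+\sqrt\Delta))$. The only traffic information used by link $l$ is $\lambda_l$.*

*(b) There is an ON/OFF fading law under which every open-loop rule leaves a real queue unstable, for some arrival process with rate vector in $\frac{10}{d+\sqrt\Delta}\Lambda$.*

Part (b) accounts for the extra service that a real queue receives when its link is activated with an empty virtual queue. By comparison, GMS retains half of $\Lambda$ in this interference model [5], [6].

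*Proof.* (a) Each link fills a reserved allowance and spreads any excess proportionally. This resembles the piecewise affine policies of [11]. Put $\gamma=1/(6(d+\sqrt\Delta))$ and $K=\lfloor\sqrt\Delta\rfloor$.

Repeatedly delete a node of minimum degree, and let each link be *owned* by the endpoint deleted later. Each node meets at most $d$ links that it does not own. Let $O_v$ be the set of links owned by $v$. In state $j$, node $v$ *marks* the $K$ links of $O_v$ with the largest $c_l^j/\bar c_l$, or all of them if there are fewer. Define

$$R_l=\sum_{j:\,l\text{ marked}}a_l^j,\qquad\lambda_l^+=(\lambda_l-\gamma R_l)^+ .$$

Link $l$ spreads rate $\min\{\lambda_l,\gamma R_l\}$ over its marked states and rate $\lambda_l^+$ over all states, each in proportion to $a_l^j$.

Let $\lambda=\gamma\sum_ja^j\circ y^j$ with $y^j\in P$. The resulting shares satisfy

$$\beta_l^j\le\gamma\mathbf 1_{\{l\text{ marked in }j\}}+\lambda_l^+/\bar c_l\le2\gamma .$$

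Moreover, $\lambda_l^+\le\gamma\sum_{j:\,l\text{ unmarked}}a_l^jy_l^j$. An unmarked link $l\in O_v$ has $c_l^j/\bar c_l\le\frac1{K+1}\sum_{k\in O_v}c_k^j/\bar c_k$. Since $\sum_{l\in O_v}y_l^j\le1$,

$$\sum_{l\in O_v}\frac{\lambda_l^+}{\bar c_l}\le\frac\gamma{K+1}\sum_j\pi^j\sum_{k\in O_v}\frac{c_k^j}{\bar c_k}\le\frac{\gamma\Delta}{K+1}.$$

The total share at any node is thus at most $\gamma(2d+K+\Delta/(K+1))$, which is less than $2\gamma(d+\sqrt\Delta)=1/3$. By (2), $\|\beta^j\|<1/2\le\sigma^*$, and Lemma 1 applies.

(b) We adapt the two-route construction of [8]. Put $\gamma=10/(d+\sqrt\Delta)$. If $\gamma>1$, it suffices to overload one link, so assume $\gamma\le1$.

Let $H$ be a simple graph with $N$ vertices and $M$ edges. Suppose its edges are identified with distinct links, so that edges sharing an endpoint interfere. Take the vertices of $H$ as equally likely states. Link $uv$ has rate $1$ in states $u$ and $v$, and all other rates are zero.

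In *experiment $v$*, the links at $v$ in $H$ receive independent Bernoulli arrivals of rate $\gamma/N$, and the other links receive none. This load is in $\gamma\Lambda$, since each link $uv$ can be served in state $u$.

Fix a horizon $T$. Let $R_{uv}^u$ be the expected number of packets that link $uv$, when loaded, places in its state-$u$ queue by time $T$. Because the rule is open-loop, this number is the same in experiments $u$ and $v$. Hence

$$R_{uv}^u+R_{uv}^v\le\gamma T/N .$$

Let $\tau_{uv}^u$ be the probability that step 2 activates $uv$ in state $u$ when all weights are zero. The links at $u$ interfere, so $\sum_v\tau_{uv}^u\le1$.

Real departures in experiment $v$ are of three kinds.

- Departures in state $v$ number at most $T/N$ in expectation.
- Departures from $uv$ in state $u$ with $q_{uv}^u>0$ each consume a virtual packet. They number at most $R_{uv}^u$ in expectation.
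- Departures from $uv$ in state $u$ with $q_{uv}^u=0$ occur with all weights zero, since every other loaded link is OFF. They number at most $\tau_{uv}^uT/N$ in expectation.

Summed over the experiments, expected departures are at most $2T+\gamma MT/N$, while expected arrivals equal $2\gamma MT/N$. If all real queues are stable in all experiments, bounded convergence forces $\gamma\le2N/M$.

Taking $H$ to be a subgraph of $\mathcal G$ with average degree $d$ gives the bound $4/d$. Alternatively, take the largest $N$ with $\binom N2\le\Delta$, and identify the edges of the complete graph on $N$ vertices with links at a node of maximum degree. Then $\Delta\le\binom{N+1}2-1\le2(N-1)^2$, and the bound is $4/(N-1)\le4\sqrt2/\sqrt\Delta$.

The smaller of these bounds is at most $(4+4\sqrt2)/(d+\sqrt\Delta)<\gamma$. For that choice of $H$, some real queue is unstable. ∎

### E. Performance under Independent Fading

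Finally, we show that the dependence on $\rho$ comes from correlation between links.

**Theorem 5.** *Suppose each link interferes with at most $D-1$ others, where $D\ge2$. If the link rates are mutually independent, some fixed split has efficiency at least $\sigma^*/\sqrt{8eD}$. Conversely, if $k\ge2$ links interfere pairwise, there is a law with independent rates under which every fixed split has efficiency at most $3/\sqrt k$.*

Under node-exclusive interference we may take $D=2\Delta$ and $k=\Delta$, which gives the order $1/\sqrt\Delta$.

*Proof.* For each link, choose a threshold $b_l$ and a *peak* event $A_l$ of probability $1/D$, with $c_l\ge b_l$ on $A_l$ and $c_l\le b_l$ elsewhere. Use a private coin at the threshold if necessary. Put $\eta_l=\mathbb E[c_l\mathbf 1_{A_l}]/\bar c_l$, so that $b_l\le D\eta_l\bar c_l$. Let $\eta=\sqrt{e/(2D)}$.

If $\eta_l\ge\eta$, let $A_l^*$ be the event that $l$ peaks and no interfering link does. Independence gives $\mathbb E[c_l\mathbf 1_{A_l^*}]\ge\eta\bar c_l/e$. Use the split

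$$p_l^j=\frac{a_l^j\Pr(A_l^*\mid j)}{\mathbb E[c_l\mathbf 1_{A_l^*}]} .$$

For $\lambda\in\Lambda$, this gives $\beta_l^j\le(e/\eta)\Pr(A_l^*\mid j)$. The links for which $A_l^*$ occurs form a schedule, so these links contribute congestion at most $e/\eta$.

The other links use the proportional split. If $\lambda=\sum_ja^j\circ y^j$ and $\bar y=\sum_j\pi^jy^j\in P$, they satisfy $\lambda_l/\bar c_l\le\eta+D\eta\bar y_l$. Since $\chi\le D$, they contribute congestion at most $2D\eta$. The total is at most $e/\eta+2D\eta=\sqrt{8eD}$.

For the converse, give the $k$ links independent rates equal to $\sqrt k$ with probability $1/k$ and to $1$ otherwise. Let $p_l$ be the fraction of traffic that $l$ sends to states where its rate is high, and let $C$ be the congestion.

Unit load on $l$ alone is in $\Lambda$, and its high states have total capacity $1/\sqrt k$. So $C\ge p_l\sqrt k$.

Some link has a high rate with probability at least $1-1/e$. Hence the load $1/(2\sqrt k)$ on each of the $k$ links is also in $\Lambda$. Averaging its required share over the states gives $C\ge\sum_l(1-p_l)/(2\sqrt k)$.

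If some $p_l\ge1/3$, the first bound gives $C\ge\sqrt k/3$. Otherwise the second does. Lemma 1 completes both parts. ∎

## IV. Numerical Examples

We work out three examples. The first two attain the constants in Theorem 3(c).

*Two interfering links.* Let the rate vectors $(1,0)$ and $(1,1)$ be equally likely. The maximal vertices of $\Lambda$ are $(1,0)$ and $(1/2,1/2)$. If link 1 sends a fraction $p$ of its traffic to the second state, the congestion is

$$\max\{2(1-p),\ 1+p\}.$$

GFS uses $p=1/2$ and has efficiency $2/3$. The optimum is $p=1/3$, with efficiency $3/4$.

*Three interfering links.* Let $(\varphi,1,0)$, $(0,\varphi,1)$ and $(1,0,\varphi)$ be equally likely, and let $p_l$ be the fraction that link $l$ sends to state $l$. Serving link 1 in states 1 and 3, and link 2 in state 2, shows that $(\varphi^2,\varphi,0)/3\in\Lambda$. This load needs a share $\varphi p_1+\varphi(1-p_2)$ of state 1. The three cyclic versions of this expression average to $\varphi$. Every fixed split therefore has efficiency at most $1/\varphi\approx0.618$.

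*An unbalanced bipartite network.* Connect each of $b$ access points to each of $b^2$ users, under node-exclusive interference. Then $\Delta=b^2$, $\rho=b^{3/2}$ and $d<2b$. The worst-case efficiency is $\Theta(b^{-2})$ for GFS, $\Theta(b^{-3/2})$ for the best fixed split, and $\Theta(b^{-1})$ for the best open-loop rule. The three are thus separated by polynomial factors.

## V. Conclusion

We determined how far GFS can be improved by changing its splitting probabilities, when all virtual queues must be stable. Up to the LPF, the best worst-case efficiency is the reciprocal of the splitting number. Under node-exclusive interference, this number is within constant factors of the spectral radius of the network graph. Letting links use their own arrival rates reduces the loss to order $d+\sqrt\Delta$. No open-loop rule achieves a better order in the worst case, even for the real queues. Within this architecture, a guarantee independent of the degree therefore requires information about other links' traffic, such as queue feedback.
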